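# A RANDOM BASIS METHOD FOR IMPLICIT GRID AND MINIMUM COST NETWORK PROBLEMS WITH REAL DATA

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized algorithm is given for network flow problems with convex piecewise-linear costs in which slopes, breakpoints and supplies are all arbitrary real numbers. Let the network have n nodes and m arcs, with at most K segments per arc, generated on request. For every fixed δ > 0, an exact optimum is found in an expected $O(m^{1+\delta}n\log^4 2K)$ real arithmetic operations. The case K = 1 gives an expected $O(m^{1+\delta}n)$ bound, independent of the data, for capacitated minimum cost flow. This improves Orlin's strongly polynomial bound of order $m^2$ whenever $m\ge n^{1+c}$ for a constant c > 0. The method reduces the problem to $O(n\log^2 mK)$ problems with small integer slopes, and solves each of these while keeping a two-segment function for every arc.

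## 1. Introduction

Our subject is the exact solution of

$$\min_x\ \sum_e f_e(x_e)\qquad\text{s.t.}\quad Ax=b,\quad \ell\le x\le u. \tag{1.1}$$

Here A is the incidence matrix of a network with n nodes and m arcs, the bounds are finite, and each $f_e$ is convex and piecewise-linear with at most K segments. The segments need not be listed. A routine returns the endpoints and slope of the jth segment of $f_e$ when asked.

Each iteration of the implicit grid method of [Kamesam and Meyer 82] is a problem of this form. Their grids are anchored at the current iterate and have a different spacing on every arc, so the breakpoints need not lie on a common lattice. The slopes are difference quotients of arbitrary convex functions, and K grows geometrically with the iteration number. Thus neither costs nor capacities can be assumed integral, and the segments are too numerous to write down. We show that these features together cost little more than n passes over the arcs.

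We count additions, subtractions, multiplications, divisions and comparisons of reals, operations on segment indices, calls to the segment routine, and uniform random numbers from [0,1]. Integer parts are computed only for reals bounded by a polynomial in m, by binary search.

**1.1 Theorem.** *For every fixed δ > 0 there is a randomized algorithm that returns an optimal solution of (1.1), or reports infeasibility, in an expected $O(m^{1+\delta}n\log^4 2K)$ operations. Its answer is always correct.*

**1.2 Corollary.** *For every fixed δ > 0, the minimum cost flow problem with real costs, finite real capacities and real supplies can be solved exactly in an expected $O(m^{1+\delta}n)$ operations.*

## 2. Review of Previous Work

[Tardos 85] gives the first strongly polynomial algorithm for linear costs. It solves up to m problems with rounded costs, each of which determines the flow on at least one arc. [Galil and Tardos 88] obtains the bound $O(n^2\log n\,(m+n\log n))$, and [Orlin 93] obtains $O(m\log n\,(m+n\log n))$. To our knowledge the latter is still the best published bound that depends on neither costs nor capacities. Bounds of order mn, up to logarithms, are known for uncapacitated problems [Orlin 93] and for maximum flow [Sleator and Tarjan 83]. Corollary 1.2 brings the general problem to within a factor $m^\delta$ of that order. On dense networks it replaces $n^4$ by $n^{3+2\delta}$.

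For real breakpoints, [Pinto and Shamir 94] extends Orlin's method at a cost roughly proportional to m times the total number of segments. [Minoux 86] and [Hochbaum and Shanthikumar 90] depend only logarithmically on the number of segments, but use a common grid. The almost-linear algorithms of [Chen, et al 22] and [van den Brand, et al 24] depend on the lengths of integer data; see also [Near-linear flows 26].

Several ideas below are borrowed. Rounding reduced costs and eliminating variables by a proximity bound is due to Tardos. Random sampling to replace a dependence on the number of constraints by one on the dimension goes back to [Clarkson 95]. The potential in Section 6 is related to the rescaling of [Chubanov 12]. Weighted $\ell_1$ steps along cycles come from [Chen, et al 22], and their support by a dynamic oblivious routing from [Chen, et al 24]. The Appendix uses the balls of [Thorup and Zwick 01] and [Andoni, et al 20], the random priorities of [Cohen 97] and [Fakcharoenphol, et al 04], and the greedy spanner of [Kyng, et al 25].

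## 3. Solution Methodology

We determine optimal prices first and recover a flow at the end.

The outer algorithm (Section 5) retains a set of segments that may belong to an optimal basis. It draws a random basis from this set, prices the segments against it, and rounds the reduced slopes to small integers. Solving the rounded problem eliminates the drawn basis and every basis that is at least as far from optimal. With constant probability this halves the number of remaining bases. There are at most $(m(K+2))^{n}$ bases, so about n iterations take the place of Tardos's m.

The rounded problems still have real breakpoints. The inner algorithm (Section 6) solves one in $O(m^{1+\delta}\log 2K)$ expected operations.

Three published results are used.

**(R1)** Feasibility of a flow problem with real bounds can be decided, and a feasible flow found, in $O(mn\log n)$ operations [Sleator and Tarjan 83].

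**(R2)** In a connected graph with m positively weighted edges, one can draw a spanning tree in $O(m\log^2m)$ operations from a law within total variation distance 1/4 of the law proportional to the product of the tree's weights [Anari, et al 21].

**(R3)** In an undirected unit-length graph of size polynomial in m, undergoing edge insertions and deletions, one can deterministically maintain distance estimates between the true distance and $\gamma=m^{o(1)}$ times it. Initialization costs $m^{o(1)}$ per vertex and edge. An update or estimate costs $m^{o(1)}$, and a path no longer than the estimate is reported at cost $m^{o(1)}$ per edge [Kyng, et al 24]. (The degree restriction there is met by replacing vertices with binary trees, at a further factor O(log m) in γ.)

## 4. Prices and Optimality Conditions

Write $(Ax)_v$ for outflow minus inflow. A *tension* is a vector $y=A^Tp$, where p is a vector of node prices. A feasible flow x and a tension y are both optimal if and only if

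$$x_e\ \text{ minimizes }\ f_e(\xi)-y_e\xi\ \text{ over the interval of arc } e,\ \text{ for every } e. \tag{4.1}$$

### 4.1 Normalization

Loops and components can be treated separately, so let the network be connected and loopless, with $n\ge2$. By adding arcs with both bounds zero, we may take m larger than any required constant. By (R1) we may assume that (1.1) is feasible.

Let $\bar c$ be the largest absolute slope, or 0 if there are no segments. Extend $f_e$ to $[\ell_e-1,u_e+1]$ by two segments with slopes $\mp(n\bar c+1)$. Shortest path prices in an optimal residual network give the original problem an optimal tension with $\|y\|_\infty\le(n-1)\bar c$. By (4.1), this tension remains optimal after the extension and confines every optimal flow to $[\ell,u]$. The optimal flows are therefore unchanged. Put $N=m(K+2)$, a bound on the total number of segments.

Next add η > 0 to the supplies of nodes 2,…,n, and subtract $(n-1)\eta$ from that of node 1. For all sufficiently small η the extended problem is feasible and has the following property, where the ends of an interval count as breakpoints.

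**(ND)** *If $Ax=b$, then every cut contains an arc e for which $x_e$ is not a breakpoint.*

Indeed, the supply of every nonempty proper set of nodes changes by a nonzero multiple of η, and there are only finitely many signed sums of breakpoints. Sections 5 and 6 concern this perturbed problem. Section 7 shows that η never needs a numerical value.

A segment h belongs to an arc $e(h)$ and has slope $c_h$. A *basis* is a set of n−1 segments whose arcs form a spanning tree. A segment is *tight* for y if $c_h=y_{e(h)}$. We shall vary the slopes, always keeping them nondecreasing along each arc. This affects neither feasibility nor (ND).

**4.2 Lemma.** *For any slopes c, the optimal tension $y(c)$ is unique and its tight segments contain a basis. If $\|c-c'\|_\infty\le\theta$, then $\|y(c)-y(c')\|_\infty\le(n-1)\theta$.*

*Proof.* Let $(x,y=A^Tp)$ and $(x',y'=A^Tp')$ be optimal for c and c′. Suppose that two consecutive values in the sorted list of entries of $p-p'$ differ by more than θ. Let S be the set of nodes above this gap.

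An arc e leaving S has $y_e-y'_e>\theta$. If $x_e<x'_e$, a segment h overlapping $(x_e,x'_e)$ satisfies $y_e\le c_h$ and $c'_h\le y'_e$, which is impossible. So $x_e\ge x'_e$. Likewise $x_e\le x'_e$ on arcs entering S. The net flows out of S are equal, so $x=x'$ on the whole cut. By (ND), one of these common flows is interior to a segment h. On its arc $|y_e-y'_e|=|c_h-c'_h|\le\theta$, a contradiction.

This proves the estimate, and θ = 0 gives uniqueness. Finally, (ND) and (4.1) put a tight segment in every cut. ▲

## 5. Algorithm Based on Random Bases

Let $y^*$ be the optimal tension. For a basis T, let $y^T$ be the tension for which all segments of T are tight. For θ > 0, let $q=q(T,\theta)$ be the optimal tension for the slopes

$$\big\lfloor (c_h-y^T_{e(h)})/\theta\big\rfloor .$$

Subtracting a tension from the slopes subtracts it from the optimal tension. Lemma 4.2 therefore gives

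$$\|\theta q-(y^*-y^T)\|_\infty<n\theta. \tag{5.1}$$

A *test* of (T,θ) truncates these integer slopes to $[-5n^3,5n^3]$ and computes the resulting optimal tension. Truncation does not change (4.1) for tensions of norm below $5n^3$. Hence a test either finds q or shows that $\|q\|_\infty\ge5n^3$.

**5.1 Algorithm.**

*Step 0.* Retain all segments.

*Step 1.* Draw a basis T of retained segments, from a law within total variation distance 1/4 of the uniform law.

*Step 2.* Take as *candidates* the positive numbers $|c_h-y^T_{e(h)}|/(4n^2)$, one for each segment h that gives a positive value. While candidates remain, choose one of them, θ, uniformly and test (T,θ).

- If $\|q\|_\infty<3n^2$, discard all candidates that are at least θ.
- If $\|q\|_\infty\ge5n^3$, discard all candidates that are at most θ.
- Otherwise go to Step 3.

If no candidate remains, return $y^T$.

*Step 3.* Drop every retained segment with $|c_h-y^T_{e(h)}-\theta q_{e(h)}|>n\theta$. Go to Step 1.

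**5.2 Theorem.** *For a feasible problem on a connected network satisfying (ND), Algorithm 5.1 returns $y^*$ after an expected $O(n\log^2N)$ tests. The other work is $O(m\log^2N)$ per test or iteration.*

*Proof.* Put $v=y^*-y^T$. If v = 0, then (5.1) gives $\|q\|_\infty<n$ in every test, and $y^T$ is returned.

Suppose that $v\ne0$. Take a basis of segments tight for $y^*$, and let $\theta^*$ be the largest candidate arising from it. Since v is a tension and equals $c_h-y^T_{e(h)}$ on this basis,

$$4n^2\theta^*\le\|v\|_\infty<4n^3\theta^*.$$

By (5.1), the first outcome in Step 2 implies $\|v\|_\infty<4n^2\theta$, so $\theta>\theta^*$. The second implies $\|v\|_\infty\ge4n^3\theta$, so $\theta<\theta^*$. Thus $\theta^*$ is never discarded, and Step 3 is reached. In either case, each test ends Step 2 or discards a constant fraction of the candidates with probability at least 1/2. So Step 2 makes an expected O(log N) tests.

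By (5.1), Step 3 never drops a segment tight for $y^*$. At least one basis is therefore always retained. To count iterations, define

$$\rho(h)=|c_h-y^*_{e(h)}|,\qquad \rho(T)=\max_{h\in T}\rho(h).$$

The function ρ does not depend on the random choices. After Step 3, every retained segment has $\rho(h)<2n\theta$, again by (5.1). On the other hand $|v_{e(h)}|=\rho(h)$ for $h\in T$, so

$$\rho(T)\ge\frac{\|v\|_\infty}{n-1}\ge\frac{(3n^2-n)\theta}{n-1}>2n\theta .$$

Consequently every surviving basis T′ satisfies $\rho(T')<\rho(T)$.

Order the bases available in Step 1 by ρ. With probability at least 1/4, the drawn basis is in the first half of this order, rounded up. Then the algorithm stops or the number of bases is at least halved. There are initially at most $N^{n-1}$ bases, so the expected number of iterations is O(n log N).

On each arc, the retained segments form one range of indices and the remaining candidates form at most two. These ranges are found by binary search. For Step 1, weight each arc by its number of retained segments, apply (R2), and choose a retained segment uniformly on each tree arc. ▲

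## 6. A Two-Segment Method for Integer Slopes

In this section the slopes are integers in $[-5n^3,5n^3]$, and $(x^*,y^*)$ is an optimal pair for those slopes. By Lemma 4.2, $y^*$ is integral and $\|y^*\|_\infty\le C$, where C is the power of two in $[5n^4,10n^4)$.

### 6.1 The state of an arc

Each arc has a center μ and two rates $a^+,a^->0$. Omitting the arc subscript, put

$$\sigma=\frac1{a^+}+\frac1{a^-},\qquad \bar y=\mu+\frac1{a^+}-\frac1{a^-},$$

$$\varphi(y)=\ln\sigma+a^+(y-\mu)_++a^-(\mu-y)_+ .$$

Thus $e^{-\varphi}$ is a probability density with mean $\bar y$, and serves as an estimate of $y^*_e$. The *length* λ of the arc is the largest power of two not exceeding σ. Write $w=y^*-\bar y$.

For a parameter $0<\varepsilon\le1/4$, there are two operations on a state.

- A *tilt* with sign $s=\pm1$ subtracts $s\varepsilon/\lambda$ from $a^+$ and adds it to $a^-$.
- A *shrink* moves μ to a multiple of λ/16 nearest to $\bar y$, and sets $a^+=a^-=16/\lambda$.

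**6.2 Lemma.** *A tilt increases $\varphi(y^*)$ by at most $-\varepsilon sw/\lambda+4\varepsilon^2$. A shrink increases it by at most $-1+16|w|/\lambda$. Neither operation divides σ by more than 16.*

*Proof.* Put $\omega=s\varepsilon/\lambda$, so that $|\omega|\sigma\le2\varepsilon\le1/2$. A tilt preserves $a^++a^-$, and $\sigma=(a^++a^-)/(a^+a^-)$. The increase is therefore

$$-\omega(y^*-\mu)-\ln(1-\omega/a^+)-\ln(1+\omega/a^-)\le-\omega w+\omega^2\sigma^2,$$

since $-\ln(1-t)\le t+t^2$ for $|t|\le1/2$. Each rate changes by a factor between 1/2 and 3/2.

Before a shrink, $\varphi(y^*)\ge\ln\lambda$. Afterwards $\sigma=\lambda/8$ and $\varphi(y^*)\le\ln(\lambda/8)+16|w|/\lambda+1$, with the old λ and w. Since $\ln8>2$, the result follows. ▲

Let $X(y)$ be the breakpoint separating the segments of slope less than y from the others. It minimizes $f_e(\xi)-y\xi$. Put

$$x^\pm=X(\bar y\pm\lambda/64),\qquad \Delta=x^+-x^-\ge0,\qquad \bar x=(x^++x^-)/2,\qquad t=x^*-\bar x .$$

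**6.3 Lemma.** *These quantities satisfy*

$$tw\ \ge\ \tfrac12\Delta|w|+\tfrac1{64}\lambda|t|-\tfrac3{128}\lambda\Delta .$$

*Proof.* Put $\pi=\lambda/64$. Monotonicity of the slopes gives $(t-\Delta/2)(w-\pi)\ge0$ and $(t+\Delta/2)(w+\pi)\ge0$. This leaves three cases.

If $t\ge\Delta/2$ and $w\ge\pi$, then $tw\ge\Delta w/2+\pi(t-\Delta/2)$, which suffices. The case $t\le-\Delta/2$, $w\le-\pi$ is symmetric. Otherwise $|t|\le\Delta/2$ and $|w|\le\pi$. Then the left side is at least $-\pi\Delta/2$ and the right side is at most $-\pi\Delta/2$. ▲

The algorithm chooses arcs by sampling from flows that are stored implicitly. A *walk* may traverse arcs in either direction and may be empty. It has a declared length $\lambda(W)$, at least the sum of the lengths of its arcs. A *combination* is a formal sum $g=\sum g_WW$, with norm $\|g\|=\sum|g_W|\lambda(W)$. In the expressions $Ag$ and $\langle g,y\rangle$, each walk stands for its signed arc vector. For an arc vector t, the norm is $\|t\|=\sum\lambda_e|t_e|$.

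To *draw* from g, choose W with probability $|g_W|\lambda(W)/\|g\|$. Then choose each traversal of an arc e by W with probability $\lambda_e/\lambda(W)$, and nothing with the remaining probability. Return e and a sign s, which is the direction of traversal times the sign of $g_W$. If w vanishes on arcs of length zero, then

$$\mathbb E[\,s\,w_e/\lambda_e\,]=\langle g,w\rangle/\|g\|, \tag{6.1}$$

where an empty draw contributes zero.

**6.4 Proposition.** *Fix δ > 0. Let the arcs of a connected network have values $\bar y_e$ and lengths $\lambda_e$ that are zero or lie between fixed powers of m. Let d be a node vector with sum zero. An update changes the value and length of one arc of positive length, and changes two entries of d, preserving these conditions.*

*There is $\alpha=m^{o(1)}$, $\alpha\ge1$, such that for any κ > 0 one can maintain:*

*(a) a combination r, and its norm, with $Ar=d$ and $\|r\|\le\alpha\min\{\|t\|:At=d\}$;*

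*(b) either a combination z with $Az=0$, $\|z\|>0$ and $\langle z,\bar y\rangle\le-\kappa\|z\|$, or a report that none was found. In the latter case $|\langle t,\bar y\rangle|\le\alpha\kappa\|t\|$ for every circulation t, provided this holds for the circulations of norm zero.*

*Initialization takes expected time $O(m^{1+\delta})$, and an update takes expected amortized time $O(m^\delta)$. A draw from r or z takes time $O(m^\delta)$. Updates may depend on earlier random choices.*

*Proof.* See Appendix.

We apply this with $d=b-A\bar x$ and $\kappa=1/(256\alpha^2)$. Let ε be the power of two in $(\kappa/16,\kappa/8]$, and put $B=m\ln(128Cm^2)$.

**6.5 Algorithm.**

*Step 0.* Make every arc *free*, with $\mu=0$ and $a^+=a^-=1/C$.

*Step 1.* If a combination z is available, draw (e,s) from it and tilt e with sign s. Otherwise put

$$Y=\sum_{e\text{ free}}\lambda_e\Delta_e,\qquad Z=\|r\|+Y,$$

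and take at most one of the following actions. With probability $\|r\|/Z$, draw from r and tilt. For each free arc e, with probability $\varepsilon\lambda_e\Delta_e/(32Z)$, shrink e.

*Step 2.* If the altered arc has $\sigma>8C$, restore its initial state. If it has $\sigma<m^{-2}$, *fix* it: round $\bar y_e$ to the nearest integer, set $\lambda_e=0$, and freeze $\varphi_e$ and $\bar x_e$. If it remains free, recompute $x_e^\pm$. Pass the changes to Proposition 6.4.

*Step 3.* If the fixed arcs contain a spanning tree, return the tension that equals $\bar y$ on that tree. Otherwise go to Step 1, giving up after $\lceil3B/\varepsilon^2\rceil$ iterations.

Note that Z > 0 in Step 1. If Z were zero, $\bar x_e$ would be a breakpoint on every free arc, and r would use only fixed arcs. Since $A(\bar x+r)=b$, a cut without fixed arcs would contradict (ND).

**6.6 Theorem.** *For a feasible problem on a connected network, with (ND) and integer slopes in $[-5n^3,5n^3]$, Algorithm 6.5 returns $y^*$ with probability at least 4/5. For any fixed δ > 0 it can be run in an expected $O(m^{1+\delta})$ operations and evaluations of X.*

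*Proof.* Every state has $\sigma\ge1/(16m^2)$. Thus each term of

$$\Phi=\sum_e\big[\varphi_e(y_e^*)+\ln(16m^2)\big]$$

is nonnegative. The initial state has $\varphi_e(y_e^*)\le\ln(2C)+1\le\ln(8C)$. Hence $\Phi\le B$ initially, and restoring a state in Step 2 does not increase Φ.

If an arc is fixed while $\Phi<10B$, then $|y_e^*-\mu_e|\le10B\sigma_e$. Before rounding we therefore have $|w_e|\le(10B+1)m^{-2}<1/2$, so the fixed value is correct.

Let τ be the first iteration after which $\Phi\ge10B$ or the fixed arcs span the network, ignoring the iteration limit. Until then, w vanishes on the fixed arcs. So (6.1) applies, and the proviso in Proposition 6.4(b) holds because $y^*$ is a tension. We show that each iteration up to τ decreases Φ by at least $4\varepsilon^2$ in conditional expectation.

If z is available, then $\langle z,w\rangle=-\langle z,\bar y\rangle\ge\kappa\|z\|$. By Lemma 6.2 and (6.1), the expected change is at most $-\varepsilon\kappa+4\varepsilon^2\le-4\varepsilon^2$.

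Otherwise, put $t=x^*-\bar x$. Then $At=d$, so $\|r\|\le\alpha\|t\|$ and $r-t$ is a circulation. It follows that

$$|\langle r-t,w\rangle|=|\langle r-t,\bar y\rangle|\le\alpha\kappa(\|r\|+\|t\|)\le\|t\|/128 .$$

Summing Lemma 6.3 over the free arcs now gives

$$\langle r,w\rangle\ \ge\ \frac12\sum_{e\text{ free}}\Delta_e|w_e|+\frac{\|r\|}{128\alpha}-\frac{3Y}{128}.$$

By Lemma 6.2, the expected change in Φ is at most

$$\frac\varepsilon Z\Big(-\langle r,w\rangle-\frac Y{32}+\frac12\sum_{e\text{ free}}\Delta_e|w_e|\Big)+4\varepsilon^2\le-\frac{\varepsilon}{128\alpha}+4\varepsilon^2\le-4\varepsilon^2 .$$

Optional stopping shows that Φ reaches 10B by time τ with probability at most 1/10, and that $\mathbb E\tau\le B/(4\varepsilon^2)$. So τ exceeds the iteration limit with probability at most 1/12. Outside these two events the output is $y^*$.

There are $m^{1+o(1)}$ iterations. Each needs at most one update, one draw and two evaluations of X. The weights $\lambda_e\Delta_e$ are kept in a tree of partial sums. A center moves by at most 16C per iteration, so all numbers that are rounded are polynomially bounded. Using δ/2 in Proposition 6.4 gives the stated cost. ▲

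## 7. Computational Aspects

**Evaluating X.** The rounded slopes of a test are never formed. Truncation settles a comparison with y directly unless $-5n^3<y\le5n^3$. In that range, the rounded slope of h is less than y exactly when $c_h-y^T_{e(h)}<\theta\lceil y\rceil$. A binary search therefore evaluates X in $O(\log N)$ operations.

**The perturbation.** For given slopes, Lemma 4.2 leaves finitely many possible optimal tensions, and the dual objective at each is affine in η. So the optimal tension is the same for all sufficiently small η. Only finitely many slope vectors can occur in tests, and one threshold serves for all of them.

Only Algorithm 6.5 reads b. There, quantities depending on b are added, compared, and multiplied by numbers that do not involve η. This includes sampling, which compares partial sums with a uniform random multiple of their total. We store each such quantity as a pair representing $g_0+g_1\eta$, and compare pairs lexicographically.

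For almost every sequence of random numbers this symbolic run is finite. It then makes the same decisions as the run with any sufficiently small real η. By dominated convergence, its success probability is also at least 4/5. The work estimates do not depend on b.

**Proof of Theorem 1.1.** Let $J=O(n\log^2N)$ bound the expected number of tests in Theorem 5.2. A *trial* runs Algorithm 5.1 and answers each test by a majority of O(log J) runs of Algorithm 6.5, making its error probability at most $1/(100J)$. Abandon the trial after 10J tests, or if a test has no majority answer, or if no basis is retained. A trial returns $y^*$ with probability at least 4/5. Its expected cost is $O(m^{1+\delta}n\log^4N)$.

Given the returned tension y, use (R1) to seek a flow satisfying (4.1) with the original supplies and intervals. Any flow found is optimal for (1.1). If there is none, or the trial was abandoned, start another trial.

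Such a flow exists when $y=y^*$. A limit point of the perturbed optimal flows, as η → 0, satisfies (4.1) for the extended problem with the original supplies. It is optimal for that problem, and so lies in $[\ell,u]$ by Section 4.1. The expected number of trials is therefore at most 5/4. Replacing δ by δ/2 absorbs the powers of log m. ▲

## 8. Conclusions

An implicit grid subproblem, with any real spacings and slopes, can be solved exactly in an expected $O(m^{1+\delta}n\log^42K)$ operations. The saving over Tardos's scheme comes from measuring progress by the number of surviving bases. Theorem 5.2 is independent of the inner algorithm and can be used with any routine that returns optimal prices for small integer slopes.

The method has not been implemented, and its constants grow rapidly as δ decreases. It does not improve Orlin's bound when m = O(n). We do not know whether the bound can be attained deterministically, or whether the factor n can be reduced.

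## Appendix

We prove Proposition 6.4. Assume $\delta\le1$, and put

$$D=\lceil2/\delta\rceil,\qquad L=\lceil m^{1/D}\rceil,\qquad k=\lceil m^{\delta/(16D)}\rceil .$$

Constants and $m^{o(1)}$ terms may depend on δ. Every graph below has size polynomial in m, and its positive lengths have polynomially bounded ratios.

A *walk graph* has copies of network nodes as vertices, and walks between the corresponding nodes as edges. An edge $e=uv$ has *boundary* $\mathbf 1_u-\mathbf 1_v$. A new walk is stored as a list of earlier walks, with its total length and its value $\langle W,\bar y\rangle$. A walk of length zero needs no list.

**A.1 Lemma.** *Let H be a walk graph with M edges, positive lengths and degrees $m^{o(1)}$. In expected time $O(k^2(M+|V(H)|))$ one can construct:*

- *a walk graph H′ with at most $M/\sqrt k$ edges, positive lengths and degrees $m^{o(1)}$;*
- *for each vertex v, a probability vector $P_v$ on vertices common to H and H′, and a combination $F_v$ of paths of H, called routing paths, with boundary $\mathbf 1_v-P_v$;*
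- *for each edge $e=uv$, a combination $Q_e$ of edges of H′ with boundary $P_u-P_v$ in H′.*

*They have the following properties.*

*(i) Each routing path and each edge of H′ consists of at most 2k edges of H. The numbers of terms in $P_v$ and $F_v$ are $m^{o(1)}$, and $Q_e$ has at most $k^2$ terms.*

*(ii) $\|F_u-F_v\|+\|Q_e\|\le m^{o(1)}\lambda(e)$.*

*(iii) Each edge of H lies on O(log m) edges of H′. It lies on a walk of at most $k^5$ of the combinations $F_v$ and $Q_e$.*

*Proof.* **Centers.** Given a set of centers, let $a(v)$ be the distance from v to the nearest one. Put $\mathcal B(v)=\{w:\operatorname{dist}(v,w)<a(v)\}$.

If $M>k/2$, choose each nonisolated vertex as a center with probability $\Theta(\log m)/k$. If $M\le k/2$, choose none at this stage. Add one center to each component that has none. Repeat until all balls have at most k vertices and $O(M\log m/k)$ vertices were sampled. A suitable constant in the sampling rate makes the expected number of attempts O(1).

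Now make a center of every vertex that lies in more than $k^2$ balls. There are at most 2M/k of these. Balls only shrink, and a center lies in no ball. So every vertex now lies in at most $k^2$ balls. Compute a shortest path tree from each v within $\mathcal B(v)$.

Compute also a shortest path forest rooted at the centers. Its paths have at most k edges. Working upward from the leaves, detach a subtree whenever it has at least k vertices. This divides the forest into *pieces* with at most $km^{o(1)}$ vertices each. The path from x to the root of its piece has length at most $a(x)$. The components with more than one root contain $O(M\log m/k)$ roots in total. If $M\le k/2$, there are no such components.

**Routing paths.** Order the vertices at random. Let $\operatorname{top}(v,\rho)$ be the first vertex in this order within distance ρ of v. As ρ ranges over $[0,a(v))$, its values are records of a random permutation. With high probability there are at most $\chi=O(\log m)$ of them for every v. Repeat until this holds.

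Let $\lambda_0$ be the smallest edge length. For $\beta\in[1,2]$ and $0\le i\le I$, put

$$\rho_i(v)=\min\{2^i\lambda_0/4,\ a(v)/16\},\qquad x_i(v)=\operatorname{top}(v,\beta\rho_i(v)).$$

Here $I=O(\log m)$ is large enough that $\rho_I(v)=a(v)/16$ for all v. Note that $x_0(v)=v$.

Join each $x_i(v)$ to $x_{i+1}(v)$ in the shortest path tree of $x_i(v)$. This is possible when $a(v)>0$, since their distance is at most $a(v)/4$ and $a(x_i(v))\ge7a(v)/8$. These paths lie in $\mathcal B(v)$. When $a(v)=0$ they are empty. Finally join $x_I(v)$ to the root of its piece. For uniform β, let $F_v$ be the expected sum of these paths and $P_v$ the law of the final root. Equal paths are identified, and empty ones are omitted. There are $O(\chi I)$ terms.

Consider an edge uv of length λ, with $a(v)\ge a(u)$ and $a(v)>0$. The closed ball of radius $\beta\rho_i(u)$ about u lies between the closed balls of radii $\beta\rho_i(v)-2\lambda$ and $\beta\rho_i(v)+\lambda$ about v. If $\rho_i(v)\ge2\lambda$, both radii lie in $[0,a(v))$. Then $x_i(u)\ne x_i(v)$ requires $\operatorname{top}(v,\cdot)$ to change between them. Hence

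$$\Pr_\beta[x_i(u)\ne x_i(v)]\le3\chi\lambda/\rho_i(v). \tag{A.1}$$

If $\rho_i(v)<2\lambda$, this bound is trivial.

For $i<I$, the ith paths of u and v have length at most $6\rho_i(v)$, and cancel unless $x_i$ or $x_{i+1}$ differs. The final paths have length at most $18\rho_I(v)$, and cancel unless $x_I$ differs. Thus $\|F_u-F_v\|=O(\chi I\lambda)$. If $a(u)=a(v)=0$, both combinations vanish.

**Links.** For an edge $e=uv$, at most 2χ pairs $(x,x')=(x_I(u),x_I(v))$ occur as β varies. For each pair lying in different pieces, form the *link*

$$\operatorname{root}(x)\to x\to u\to v\to x'\to\operatorname{root}(x').$$

It uses the two pieces, the shortest path trees of x and x′, and e as its middle edge. Its length is at most $\lambda(e)+3\max\{a(u),a(v)\}$. By (A.1), the expected length of the link, counted as zero when there is none, is $O(\chi\lambda(e))$.

Divide the links into O(log m) classes, with lengths within a factor of two in each class. Choose $g=O(\log m)$ so that a graph on the roots with no cycle of at most g edges has at most twice as many edges as nonisolated vertices. Such a g exists because a graph of minimum degree three has a cycle of logarithmic length.

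Process the links of a class in turn, keeping a unit-length graph $\mathcal J$ on the roots under (R3). Initially it has no edges. If the estimated distance between the ends of a link is at most γg, *represent* the link by the reported path, made simple. Otherwise *accept* the link, let it represent itself, and insert it into $\mathcal J$. Delete a link from $\mathcal J$ once it has been used in the representations of k other links.

At most $2\chi M\gamma g/k$ links are deleted. The links that remain contain no cycle of at most g edges, since the last link of such a cycle would not have been accepted. So $m^{o(1)}M/k$ links are accepted over all classes. Representation increases the length of a link by a factor of at most 2γg.

**The graph H′.** Start with the forest of pieces. At each x, attach a private copy of the part of its shortest path tree used by accepted links. For each accepted link, add a copy of its middle edge between the appropriate copies of u and v. Every accepted link now consists of a middle edge and two forest paths to roots.

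Keep only these edges and all the roots. Suppress each vertex of degree two that is neither a root nor an end of a middle edge. The result is H′. It has at most five edges per accepted link, and hence at most $M/\sqrt k$ edges for large m. Its maximum degree exceeds that of H by at most a factor O(χ). Let $Q_e$ be the expected representation of the link of e, written in the edges of H′. Properties (i) and (ii) and the time bound follow.

**Proof of (iii).** An edge f of H is copied at most once in a piece and at most 2χ times as a middle edge. Suppose that an end w of f lies on a nonempty shortest path from u to $x=x_I(u)$. The ball of radius $\operatorname{dist}(w,x)$ about w is contained in the ball of radius $\operatorname{dist}(u,x)$ about u. So $x=\operatorname{top}(w,\operatorname{dist}(w,x))$, and $\operatorname{dist}(w,x)\le a(u)/8<a(w)$. Thus f is copied in at most χ private trees. This proves the first assertion.

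If f lies on a routing path of v, or on the part of a link between v and its root, then $\mathcal B(v)$ contains an end of f or meets the piece containing f. This holds for at most $k^3m^{o(1)}$ vertices v. Hence f lies on at most $k^3m^{o(1)}$ links. Each accepted link occurs in at most k+1 representations, which proves the second assertion. ▲

### The hierarchy of a graph

Let H now be a walk graph whose vertices are network nodes. Its degrees are arbitrary, and it may have edges of length zero. One preliminary step removes these two features.

Choose a rooted spanning forest of the zero-length edges, and let $F_v$ be the forest walk from v to its root. Replace each tree by a balanced binary tree of copies of its root, with a leaf for every end of a positive-length edge at that tree. The binary tree edges are empty walks, whose declared length is the least positive length in H. A positive-length edge $e=uv$ becomes an edge between its two leaves, following the walk $\operatorname{root}(u)\to u\to v\to\operatorname{root}(v)$.

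Let $P_v$ be concentrated at the top of the binary tree. Let $Q_e$ be the walk between the tops through the new edge, or zero if $\lambda(e)=0$. The new graph has positive lengths and degrees at most three, and (ii) holds.

Apply Lemma A.1 repeatedly to this graph until no edges remain. The number of levels is constant. Define

$$R_v=F_v+\sum_wP_v(w)R_w,$$

with $R_v=0$ at the last level and at nodes outside H. Each $R_v$ has $m^{o(1)}$ terms. For an edge $e=uv$ of any level, put

$$F_e=F_u-F_v,\qquad R_e=R_u-R_v,\qquad z_e=e-F_e-Q_e .$$

The boundary conditions give

$$Az_e=0,\qquad R_e=F_e+\sum_{e'}Q_e(e')R_{e'} . \tag{A.2}$$

When an arc is updated, its old version *dies*, as does every walk built from it. Walks of length zero never die. The graph H may also receive new edges $e=uv$, for which we put $R_e=R_u-R_v$.

The hierarchy is not repaired after these changes. Instead, a live edge $e=uv$ of any level is *released* if it is new, or if a walk of $F_u$, $F_v$ or $Q_e$ has died. All routing paths in $R_u$ and $R_v$ are released with it. Release is permanent.

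Let $H^+$ consist of the live released edges and routing paths, with copies of a node identified. Write $[g]$ for the part of a combination g on live unreleased routing paths. For a node vector d, put

$$r_H=\Big[\sum_vd_vR_v\Big],\qquad d^+=d-Ar_H .$$

**A.2 Lemma.** *Every combination t of live edges of H with $At=d$ can be written as*

$$t=r_H+S+\sum_e c_ez_e .$$

*Here S is a combination of edges of $H^+$ with $AS=d^+$, the sum is over live unreleased edges of all levels, and*

$$\|r_H\|+\|S\|+\sum_e|c_e|\,\|z_e\|\le m^{o(1)}\|t\|.$$

*Proof.* We first obtain such an expression for a single live edge e of any level, with $[R_e]$ as its first term. Use induction from the last level backward.

If e is released, then $[R_e]=0$, and we take $S=e$. Otherwise all walks in $F_e$ and $Q_e$ are live, and

$$e=z_e+[F_e]+(F_e-[F_e])+\sum_{e'}Q_e(e')\,e' .$$

The third term lies in $H^+$. Substitute the expressions for the edges e′. By (A.2), the bracketed terms add up to $[R_e]$. By (ii), each of the constantly many levels multiplies the norm bound by $m^{o(1)}$.

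Now sum with coefficients $t_e$, using $\sum_et_eR_e=\sum_vd_vR_v$. Applying A to the resulting identity gives $AS=d^+$. ▲

### Proof of Proposition 6.4

Let $H_0$ be the network and $d_0=d$. For $0\le j<D$, keep a hierarchy for $H_j$, and set $H_{j+1}=H_j^+$ and $d_{j+1}=d_j^+$. Rebuild hierarchy j after every $L^{D-1-j}$ updates. Whenever it is rebuilt, all later hierarchies are rebuilt too, in order.

**Correctness.** A fresh hierarchy has no released walks. The last hierarchy is rebuilt after every update, so $H_D$ is empty. Put $r=\sum_jr_{H_j}$. Applying Lemma A.2 D times writes every arc vector t with $At=d$ as

$$t=r+\sum c_ez_e,\qquad \|r\|+\sum|c_e|\,\|z_e\|\le\alpha\|t\|,$$

where $\alpha=m^{o(1)}$. Such a t exists because the network is connected. This proves (a).

Release does not depend on d. So the same identity, with r = 0, holds for every circulation t. At each rebuild, list the $z_e$ of positive norm with $|\langle z_e,\bar y\rangle|\ge\kappa\|z_e\|$. Remove an entry when its edge dies or is released. Its value and norm are unchanged until then. Any listed entry, with a suitable sign, serves as z. If all lists are empty, the identity gives $|\langle t,\bar y\rangle|\le\alpha\kappa\|t\|$, since the terms of norm zero have value zero by the proviso. This proves (b).

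All random choices in the construction were checked when made. Hence (a) and (b) hold for every sequence of updates.

**Cost.** Put $\Gamma=k^8$. Call the death or insertion of an edge of $H_j$, or the alteration of one entry of $d_j$, a *change* at stage j. An update makes at most four changes at stage 0.

By (iii), one death in $H_j$ kills $m^{o(1)}$ edges over all levels of its hierarchy. Each of these kills or releases at most $k^5m^{o(1)}$ further walks. A release kills nothing, so the factor $k^5$ does not compound from level to level. An insertion, or an altered entry of $d_j$, affects $m^{o(1)}$ routing paths. Each affected routing path alters at most two entries of $d_{j+1}$. With pointers from each walk to the walks and combinations that use it, a change at stage j therefore costs O(Γ) operations and causes at most Γ changes at stage j+1.

For $j\ge1$, the graph $H_j$ is emptied every $L^{D-j}$ updates, so it has at most $4\Gamma^jL^{D-j}$ edges. This bound also holds for j = 0. By Lemma A.2, $d_j$ is supported on the ends of these edges. Rebuilding costs an expected O(Γ) per edge. The expected amortized cost of an update is thus

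$$O\Big(\sum_{j<D}\Gamma^{j+1}L\Big)=O(\Gamma^DL)=O(m^\delta),$$

and initialization costs an expected $O(m\Gamma)$.

Finally, keep the weights $|r_W|\lambda(W)$ in trees of partial sums. A combination $z_e$ has $O(k^2)$ terms and can be scanned. Once a walk has been chosen, descend through its constituents, choosing each in proportion to its length. There are constantly many layers, with O(k) constituents in each. A draw therefore costs $O(k^2)=O(m^\delta)$. ▲
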